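# Minimax Rates for Ising Models under Huber Contamination at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a zero-field Ising model with $p\ge4$ nodes, degree at most $d$ and $\ell_1$-width at most $\omega$ from $n$ samples, each of which is an outlier with probability $\epsilon$. The loss is the largest Euclidean error in a row of the coupling matrix. For all $d\ge2$, $\omega$ and $\epsilon$, we determine the unavoidable bias up to universal constants. When $\omega\ge1$ and $\epsilon\le e^{-4\omega}$, it is of order $e^{4\omega}\epsilon$ for every degree. We give an estimator that attains the optimal bias with sampling error $e^{2\omega}\sqrt{d\log(p)/n}$. The resulting rate is minimax when $p$ is large, $3\le d\le\sqrt p$ and $n\ge d^2e^{4\omega}\log(p)/\min\{1,\omega\}^2$. We also find the sharp dimension-free bias for the top-order coefficients of binary Markov random fields of any fixed order. The results are statistical, and we do not claim that the estimators are efficiently computable.

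## 1 Introduction

Ising models are a standard description of dependent binary data. With clean samples they can be learned at any temperature from a number of observations logarithmic in the dimension [11, 20], and an exponential cost in the width is unavoidable [19]. Outliers add a bias that no amount of data removes. We ask how large this bias is, and whether it can be attained together with the best sampling error.

**Related work.** The closest work is that of Prasad, Srinivasan, Balakrishnan and Ravikumar [18]. Under Dobrushin's condition $\omega\le1-\alpha$, they bound the row-wise bias by $C(\alpha)\epsilon\sqrt{\log(1/\epsilon)}$, give estimators with this bias, and prove a lower bound of order $\epsilon$. For general $\omega$, their Theorem 3 gives the bound
$$\min\{\sqrt\epsilon,\ \epsilon\sqrt d\}\,\omega e^{O(\omega)}.\tag{1}$$
Diakonikolas, Kane, Stewart and Sun [7] obtain Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time, also under Dobrushin's condition. Lindgren et al. [14] show that very little corruption can prevent graph recovery at low temperature. Dimension-free variance lower bounds are known for linear forms [6], quadratic forms [7] and lattice Hamiltonians [10]. These works do not identify the optimal bias as a function of the width.

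**Contributions.**

- We determine the row-wise modulus of continuity up to universal constants, for all $\omega$, $\epsilon$ and $d\ge2$ (Theorem 1). This removes the logarithm at high temperature and replaces (1) by a sharp bound.
- We determine the dimension-free modulus for the top-order coefficients of order-$t$ models, up to constants depending on $t$ (Theorem 2).
- We give estimators for graphs with few edges and for graphs of bounded degree (Theorems 3 and 4). The second is minimax in $(n,p,d,\omega,\epsilon)$ jointly, in the range stated in the abstract (Theorem 5).

The proofs avoid sub-Gaussianity by using the Edwards–Sokal coupling [8], which Chang [4] previously applied to Littlewood–Offord bounds for Ising models. The estimators combine estimation by testing [1, 21] with Huber's clipped likelihood ratios [9]. Their analysis uses offset processes [13] and the small-ball method [16].

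### 1.1 Background and problem setup

An Ising model on $\{-1,1\}^p$ has mass function $\mathbb P_\theta(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$, where $\theta$ is symmetric. Write $\theta(i)=(\theta_{ij})_{j\ne i}$ and
$$\omega(\theta)=\max_i\|\theta(i)\|_1,\qquad \|\theta\|_{2,\infty}=\max_i\|\theta(i)\|_2,\qquad\|\theta\|_F^2=\sum_{i<j}\theta_{ij}^2.$$
Among models with $\omega(\theta)\le\omega$, the class $\mathcal G_{p,d}(\omega)$ contains those of degree at most $d$, and $\mathcal G_{p,k}(\omega)$ contains those with at most $k$ edges. Throughout, $p\ge4$, $1\le d<p$, $k\ge1$ and $\omega>0$.

We observe $n$ independent samples from
$$(1-\epsilon)\mathbb P_{\theta^*}+\epsilon Q,\tag{2}$$
where $Q$ is arbitrary. Their empirical law is $\widehat{\mathbb P}_n$.

**Notation.** We write $\mathbb Ph$ for the expectation of $h$ under $\mathbb P$. Constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are universal unless subscripted. In particular, they do not depend on $\omega$. We set
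$$\eta=e^{-2\omega},\qquad \phi(a)=\max\{-1,\min\{a,1\}\},\qquad\Gamma(a)=e^{|a|}-1-|a|\ge a^2/2.$$

## 2 Information-theoretic bounds at every temperature

Two models within total variation distance $\epsilon$ can produce the same mixture (2). The unavoidable bias is therefore governed by the modulus of continuity [5]:
$$M(\epsilon)=\sup\big\{\|\theta-\theta'\|_{2,\infty}:\ \theta,\theta'\in\mathcal G_{p,d}(\omega),\ d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\epsilon\big\}.$$
For real $m\ge1$, define
$$\psi_m(u)=\min\Big\{\frac{\omega}{\sqrt m},\ \sqrt m\log\Big(1+\frac um\Big)\Big\},\qquad\Psi(u)=\max_{m\in\{1,\dots,d\}}\psi_m(u).$$

**Theorem 1.** *For all $2\le d<p$, $\omega>0$ and $\epsilon\in(0,1]$, we have $M(\epsilon)\asymp\Psi(e^{4\omega}\epsilon)$. Moreover, with $L=\log(e+u/\min\{d,\omega\})$,*
$$\Psi(u)\asymp\min\big\{u,\ \sqrt u,\ \sqrt d\,L,\ \sqrt{\omega L},\ \omega\big\}.\tag{3}$$

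For $\omega\le1$ the modulus is of order $\min\{\epsilon,\omega\}$, which closes the logarithmic gap in [18]. For $\omega\ge1$ there are three regimes in $u=e^{4\omega}\epsilon$.

| Range | Order of $M(\epsilon)$ |
|---|---|
| $u\le1$ | $e^{4\omega}\epsilon$ |
| $1\le u\le\min\{d,\omega\}$ | $e^{2\omega}\sqrt\epsilon$ |
| $u\ge\min\{d,\omega\}$ | $\min\{\sqrt d\,L,\sqrt{\omega L},\omega\}$ |

In contrast with (1), the degree matters only when it is smaller than both $\omega$ and $u$.

The first two rates also bound all rows together, and they extend to higher-order interactions. A model of order $t$ has $\mathbb P_\theta(x)\propto\exp(\sum_{1\le|T|\le t}\theta_Tx_T)$, where $x_T=\prod_{j\in T}x_j$. Its width is $\max_j\sum_{T\ni j}|\theta_T|$. We put $\|\theta\|_F^2=\sum_{|T|=t}\theta_T^2$, so that lower-order terms, such as external fields, are nuisance parameters.

**Theorem 2.** *Let $t\ge2$, $\omega>0$, $\epsilon\in(0,1)$ and $u_t=e^{2t\omega}\log\frac1{1-\epsilon}$.*

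*(a) Any two order-$t$ models of width at most $\omega$ with $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\epsilon$ satisfy*
$$\sum_{|T|=t}\Gamma(\theta_T-\theta'_T)\le4u_t\qquad\text{and}\qquad\|\theta-\theta'\|_F\le C_t\min\{u_t,\sqrt{u_t}\}.$$

*(b) For sufficiently large $p$, some such pair has $\|\theta-\theta'\|_F\ge c_t\min\{u_t,\sqrt{u_t}\}$. For $t=2$, both models can be taken in $\mathcal G_{p,3}(\omega)$.*

Part (a) needs no sparsity and allows $\epsilon$ arbitrarily close to one. Both theorems are proved in Appendix B.

## 3 A clipped projection estimator

We first consider $\mathcal G_{p,k}(\omega)$. At low temperature the informative events are rare, so their frequencies fluctuate little. A projection in total variation does not exploit this, and we therefore penalize each test by its second moment.

Fix $\delta\in(0,1)$ and set
$$\gamma=\frac{k\log p+\log(1/\delta)}n,\qquad\kappa=\min\{1,e^{2\omega}\sqrt\gamma\}.\tag{4}$$
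Let $\mathcal Q_k$ consist of the polynomials $f_0+\sum_{i<j}f_{ij}x_ix_j$ with at most $2k+1$ nonzero coefficients, whose absolute values sum to at most $2p^3$. Let $\widehat\theta$ minimize over $\mathcal G_{p,k}(\omega)$ the criterion
$$\Lambda(\theta)=\sup_{f\in\mathcal Q_k}\Big\{\widehat{\mathbb P}_n\phi(f)-\mathbb P_\theta\phi(f)-\frac\kappa6\mathbb P_\theta\big[\phi(f)^2\big]\Big\}.$$

**Theorem 3.** *Let $\theta^*\in\mathcal G_{p,k}(\omega)$, and suppose that $\epsilon+\gamma\le c$ for a small universal constant $c$. With probability at least $1-\delta$,*
$$\|\widehat\theta-\theta^*\|_F\lesssim\min\{e^{4\omega}\epsilon,\ e^{2\omega}\sqrt\epsilon\}+e^{2\omega}\sqrt{\frac{k\log p+\log(1/\delta)}n}.$$

At constant confidence, Corollary 4 of [18] bounds the error in each row by $\omega e^{O(\omega)}(\epsilon\sqrt k+k\sqrt{\log(p)/n})$. Theorem 3 saves a factor $\sqrt k$ in both terms and controls the whole matrix. Its proof is in Appendix C.

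## 4 A clipped conditional score estimator

For $\mathcal G_{p,d}(\omega)$ we estimate each row separately, as in [18]. Fix a node $i$ and write $y=x_i$ and $z=x_{-i}$, so that $\mathbb E_{\theta^*}[y\mid z]=\tanh\langle\theta^*(i),z\rangle$.

Define $\gamma$ and $\kappa$ by (4) with $d$ in place of $k$. Let $\widehat\theta(i)$ minimize over $\{w:\|w\|_0\le d,\ \|w\|_1\le\omega\}$ the criterion
$$\Lambda_i(w)=\sup_{\|b\|_0\le2d,\ \|b\|_1\le p^2}\widehat{\mathbb P}_n\Big[\big(y-\tanh\langle w,z\rangle\big)\phi(\langle b,z\rangle)-\frac\kappa{12}\operatorname{sech}^2(\langle w,z\rangle)\,\phi(\langle b,z\rangle)^2\Big].$$
Both of our estimators minimize continuous functions over compact sets, and neither uses $\epsilon$.

**Theorem 4.** *Let $\theta^*\in\mathcal G_{p,d}(\omega)$. For every $n\ge1$ and $\epsilon\in[0,1]$, with probability at least $1-\delta$,*
$$\max_i\|\widehat\theta(i)-\theta^*(i)\|_2\lesssim\Psi(e^{4\omega}\epsilon)+e^{2\omega}\sqrt{\frac{d\log p+\log(1/\delta)}n}.$$

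The next result shows that both terms are needed, with these exponents.

**Theorem 5.** *Suppose that $p$ exceeds a universal constant, $3\le d\le\sqrt p$ and $n\ge d^2e^{4\omega}\log(p)/\min\{1,\omega\}^2$. For every $\epsilon\in[0,1]$ and every estimator, there are $\theta^*\in\mathcal G_{p,d}(\omega)$ and $Q$ such that, with probability at least $1/2$,*
$$\max_i\|\widehat\theta(i)-\theta^*(i)\|_2\gtrsim\Psi(e^{4\omega}\epsilon)+e^{2\omega}\sqrt{\frac{d\log p}n}.$$

In this range, if also $\omega\ge1$ and $\epsilon\le e^{-4\omega}$, the minimax error at constant confidence is of order
$$e^{4\omega}\epsilon+e^{2\omega}\sqrt{d\log(p)/n}.$$
Theorem 2 of [18] covers only $\omega\le1-\alpha$ and has an extra logarithmic factor in its bias. Theorems 4 and 5 are proved in Appendix D.

## 5 Discussion

The exponents come from one fact: in a model of width $\omega$, any $t$ spins can be represented as independent fair coins on an event of probability at least $e^{-2t\omega}$. Our lower bounds show that this fact captures the worst case.

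We have not determined the minimax rate below the sample size in Theorem 5, where the $\ell_1$ constraint may reduce the sampling error. We have also not shown that the sampling term of Theorem 3 is optimal, and we do not address computation.

## A Properties of bounded-width models

Throughout this appendix, $X\sim\mathbb P_\theta$ for a model of any order and of width at most $\omega$.

### A.1 Free spins

**Lemma 1.** *On an extended probability space there are random sets $J\subseteq I\subseteq[p]$ and a σ-field $\mathcal F$ with the following properties. The pair $(I,X_{I^c})$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $X_I$ is uniform. For every $A\subseteq[p]$,*
$$\Pr(A\subseteq J)=\eta^{|A|}\exp\Big(2\sum_T(|T\cap A|-1)_+|\theta_T|\Big).\tag{5}$$

*Proof.* We use the coupling of [8]. Mark each set $T$ with probability $1-e^{-2|\theta_T|}$, independently of the other sets and of $X$. Let $O$ be the family of marked sets with $\theta_TX_T>0$. Then
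$$\Pr(X=x,\ O=o)\propto\prod_{T\in o}(e^{2|\theta_T|}-1)\,\mathbb I\{\theta_Tx_T>0\},$$
because each $T\notin o$ contributes $e^{-|\theta_T|}$ whatever the sign of $\theta_Tx_T$. Let $I$ be the set of nodes lying in no member of $O$, and let $\mathcal F=\sigma(O,X_{I^c})$. The display does not involve $x_I$, which proves uniformity.

Put $\omega_j=\sum_{T\ni j}|\theta_T|$. Include $j$ in $J$ if it lies in no marked set and an independent coin with success probability $e^{-2(\omega-\omega_j)}$ succeeds. Then $J\subseteq I$ and
$$\Pr(A\subseteq J)=\exp\Big(-2\sum_{T\cap A\ne\emptyset}|\theta_T|-2\sum_{j\in A}(\omega-\omega_j)\Big),$$
which equals (5). □

### A.2 Anti-concentration

**Lemma 2.** *Let $t\ge1$, $f=\sum_{|T|\le t}f_Tx_T$ and $\|f\|_F^2=\sum_{|T|=t}f_T^2$.*

*(a) We have $\operatorname{Var}f(X)\ge\eta^t\sum_{|T|=t}f_T^2e^{2(t-1)|\theta_T|}$.*

*(b) If $0<\rho\le\|f\|_F$, then $\mathbb E[\phi(f(X)/\rho)^2]\ge9^{-t}\eta^t/8$.*

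*(c) Suppose that $\mathbb P_\theta$ is an Ising model, $\|b\|_1\le2\omega$ and $s\ge1$. Then*
$$\mathbb E[\phi(\langle b,X\rangle)^2]\ge\frac\eta{288}\sum_j\min\{b_j^2,1\},\qquad\Pr(|\langle b,X\rangle|\ge s)\ge\frac\eta8\,\#\{j:|b_j|\ge s\}.$$

*Proof.* Fixing $X_{I^c}$ leaves the degree-$t$ coefficients inside $I$ unchanged. Hence
$$v:=\mathbb E[f^2\mid\mathcal F]\ge\operatorname{Var}(f\mid\mathcal F)\ge W:=\sum_{|T|=t}f_T^2\,\mathbb I\{T\subseteq J\}.$$
Taking expectations and using (5) proves (a).

Bonami's lemma [17, Chapter 9] states that $\mathbb Eh^4\le9^t(\mathbb Eh^2)^2$ for a polynomial $h$ of degree at most $t$ in uniform signs. The Paley–Zygmund inequality then gives $\Pr(f^2\ge v/2\mid\mathcal F)\ge9^{-t}/4$. Thus, for every $\rho>0$,
$$\mathbb E[\phi(f/\rho)^2]\ge\frac{9^{-t}}8\,\mathbb E\min\{W/\rho^2,1\}.\tag{6}$$
If $\rho\le\|f\|_F$, the minimum is at least $W/\|f\|_F^2$, whose mean is at least $\eta^t$. This proves (b).

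For (c), take numbers $0\le a_j\le\min\{|b_j|,1\}$, and put $Y=\sum_ja_j\mathbb I\{j\in J\}$ and $\mu=\mathbb EY$. Then $\mu=\eta\sum_ja_j\le2\omega\eta\le1$. Since $\sum_l(e^{2|\theta_{jl}|}-1)\le e^{2\omega}-1$, equation (5) yields
$$\mathbb EY^2\le\mu+\mu^2+\eta^2\sum_ja_j\sum_{l\ne j}(e^{2|\theta_{jl}|}-1)\le3\mu.$$
By Cauchy–Schwarz,
$$\mu^2\le\mathbb E\Big[\frac Y{1+Y}\Big]\,\mathbb E[Y+Y^2]\le4\mu\,\mathbb E\min\{Y,1\},$$
so $\mathbb E\min\{Y,1\}\ge\mu/4$.

Choosing $a_j=\min\{b_j^2,1\}$ and applying (6) with $t=\rho=1$ proves the first claim. For the second, choose $a_j=\mathbb I\{|b_j|\ge s\}$. With probability at least $\mu/4$, the set $I$ contains a node $j$ with $|b_j|\ge s$. Given $\mathcal F$ and the other spins, at least one of the two equally likely values of $X_j$ makes $|\langle b,X\rangle|\ge s$. □

### A.3 The Hellinger affinity

Let $\operatorname{Aff}(\mathbb P,\mathbb P')=\sum_x\sqrt{\mathbb P(x)\mathbb P'(x)}$. Recall that $1-\operatorname{Aff}\le d_{\rm TV}\le\sqrt{1-\operatorname{Aff}^2}$.

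**Lemma 3.** *If $\theta$ and $\theta'=\theta+\Delta$ have order $t\ge2$ and width at most $\omega$, then*
$$\sum_{|T|=t}\Gamma(\Delta_T)\le4\eta^{-t}\log\frac1{\operatorname{Aff}(\mathbb P_\theta,\mathbb P_{\theta'})}.$$

*Proof.* Let $\bar\theta=(\theta+\theta')/2$, and let $A(s)$ be the log-partition function of $\bar\theta+s\Delta$. Then
$$\log\frac1{\operatorname{Aff}}=\frac{A(1/2)+A(-1/2)}2-A(0)=\int_0^{1/2}\Big(\frac12-s\Big)\frac{A''(s)+A''(-s)}2\,ds.$$
Here $A''(s)$ is the variance of $\sum_T\Delta_Tx_T$ under $\bar\theta+s\Delta$, which has width at most $\omega$ for $|s|\le1/2$. By Lemma 2(a) and the inequality $e^{2|a+b|}+e^{2|a-b|}\ge2e^{2|b|}$, the integral is at least
$$\eta^t\sum_{|T|=t}\Delta_T^2\int_0^{1/2}\Big(\frac12-s\Big)e^{2s|\Delta_T|}\,ds=\frac{\eta^t}4\sum_{|T|=t}\Gamma(\Delta_T).\qquad\square$$

We will also use the following pointwise bound, in which $\ell=\log(\mathbb P'/\mathbb P)$:
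$$|\mathbb P'-\mathbb P|=(\mathbb P'+\mathbb P)\tanh(|\ell|/2)\ge\tfrac13(\mathbb P'+\mathbb P)\min\{|\ell|,1\}.\tag{7}$$

## B Proofs of results in Section 2

### B.1 Proof of Theorem 2

**Upper bound.** Let $\Delta=\theta'-\theta$. The first inequality follows from Lemma 3 and $\operatorname{Aff}\ge1-\epsilon$. It implies $\|\Delta\|_F\le\sqrt{8u_t}$.

Assume that $\rho=\min\{1,\|\Delta\|_F\}$ is positive. The log-likelihood ratio $\ell$ has top-order coefficients $\Delta_T$. By (7) and Lemma 2(b),
$$2\epsilon\ge\tfrac13\mathbb P_\theta\min\{|\ell|,1\}\ge\tfrac\rho3\,\mathbb P_\theta[\phi(\ell/\rho)^2]\ge c_t\rho\eta^t.$$
Thus $\rho\le C_tu_t$. If $C_tu_t<1$, then $\|\Delta\|_F\le C_tu_t$. Otherwise $\|\Delta\|_F\le\sqrt{8u_t}\le\sqrt{8C_t}\,u_t$. This proves (a).

**Tied pairs.** Let $a\ge\max\{0,\omega-\frac12\}$. Under $\mathbb P_0\propto\exp(a\sum_lx_lx_l')$, the variables $G_l=(x_l-x_l')/2$ are independent, and
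$$\mathbb P_0(G_l=1)=\mathbb P_0(G_l=-1)=\frac\pi2,\qquad\pi:=\frac1{1+e^{2a}}\le\min\{\tfrac12,\ e\eta\}.\tag{8}$$

**Lower bound.** Take $t$ pairs, with $0<s\le\min\{1,\omega\}$ and $a=\omega-s/2$. The two models proportional to $\mathbb P_0\exp(\pm s\prod_{l\le t}G_l)$ have order $t$ and width $\omega$. For $t=2$ they have degree three.

Their common normalizer is $Z=1+\pi^t(\cosh s-1)$. Their total variation distance is $\pi^t\sinh(s)/Z\le2s\pi^t\le1/2$, and their affinity is $1/Z\ge e^{-s^2/2}$. For $B$ independent copies we therefore get
$$\|\Delta\|_F=2^{1-t/2}s\sqrt B,\qquad1-d_{\rm TV}\ge(1-2s\pi^t)^B\ge e^{-4e^t\eta^tBs},\qquad d_{\rm TV}^2\le1-e^{-Bs^2}.$$

If $\omega\ge1$, put $v=u_t/(4e^t)$, $s=\min\{1,v\}$ and $B=\max\{1,\lfloor v\rfloor\}$. Then $Bs\le v$, so $d_{\rm TV}\le\epsilon$. Also $s\sqrt B\gtrsim\min\{v,\sqrt v\}$.

If $\omega<1$, choose $Bs^2=\log\frac1{1-\epsilon^2}$, with $B$ large enough that $s\le\omega$. Again $d_{\rm TV}\le\epsilon$. With $v=\log\frac1{1-\epsilon}\ge e^{-2t}u_t$, we have $Bs^2\gtrsim\min\{v^2,v\}$. This proves (b). □

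### B.2 Proof of Theorem 1

Each $\psi_m$ is concave and nondecreasing, and vanishes at zero. Hence $\Psi$ is nondecreasing and subadditive, and $\Psi(Cu)\le C\Psi(u)$ for $C\ge1$. Since $\frac12\min\{a,1\}\le\log(1+a)\le\min\{a,\sqrt a\}$, we also have
$$\tfrac12\min\{u,1,\omega\}\le\psi_1(u)\le\Psi(u)\le\min\{u,\sqrt u,\omega\}.\tag{9}$$
Let $u=e^{4\omega}\epsilon$.

**Upper bound.** Let $v$ be a row of $\theta'-\theta$, so that $\|v\|_0\le2d$ and $\|v\|_2\le\|v\|_1\le2\omega$. If $\epsilon>1/2$, then $\psi_1(u)=\omega$ and we are done. Otherwise $\log\frac1{1-\epsilon}\le2\epsilon$, and Theorem 2 gives $\|v\|_2\lesssim u$ and $\sum_j\Gamma(v_j)\le8u$. For $u<1$ the claim follows from (9). For $u\ge1$ it follows from Lemma 4 below.

**A family of close pairs.** Let $N\ge2$ be even and let $0<s\le\omega/N$. Take two hubs and $N$ further nodes, called leaves, with these couplings:

- the hubs are joined with weight $\omega-Ns$;
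- every two leaves are joined with weight $\beta=(\omega-2s)/(N-1)$;
- half of the leaves are joined to the first hub, and the other half to the second, with weight $2s$.

All remaining nodes are isolated and play no role. Call this model $\theta$, and obtain $\theta'$ by exchanging the hubs. Both models have width $\omega$ and degree at most $N$. Their rows at a hub differ by $2s\sqrt N$ in Euclidean norm.

Write each mass function as $e^{-2\operatorname{cut}(x)}/Z$, where $\operatorname{cut}(x)$ is the total weight of the edges whose endpoints disagree. The normalizers coincide, and $Z\ge2$.

The two cuts agree unless the hubs disagree and the leaves are not all equal. At most $4\binom Nr$ such configurations have a minority of $r$ leaves, where $1\le r\le N/2$. For these configurations both cuts lie within $2sr$ of $\omega+\beta r(N-r)$. Consequently,
$$d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le2\sum_{r=1}^{N/2}\binom Nr\sinh(4sr)\,e^{-2\omega-2\beta r(N-r)}.\tag{10}$$

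**Lower bound for $m=1$.** For $N=2$, the right side of (10) equals $2(e^{8s}-1)e^{-4\omega}$. Taking $s=\min\{\omega/2,\frac18\log(1+u/2)\}$ shows that $M(\epsilon)\gtrsim\psi_1(u)$.

**Lower bound for general $m\le d$.** Put $\mu=\min\{m,\omega,u\}$. If $\mu\le32$, then $\psi_m(u)\lesssim\psi_1(u)$, either by $\psi_m\le\sqrt m\,\psi_1$ or by (9).

Suppose that $\mu>32$. We have $\psi_m(u)\le2\psi_\mu(u)$. Indeed, if $\mu<m$, then $\psi_m(u)\le\sqrt\mu$ and $\psi_\mu(u)\ge\sqrt\mu\log2$. Choose an even $N\in[\mu/8,\mu/4]$ and set
$$s=\tfrac18\min\{\omega/\mu,\ \log(1+u/\mu)\}.$$
Then $4\le N\le\omega/4$, $N+2\le d$, $Ns\le\omega$ and $s\le\omega/16$. For $1\le r\le N/2$,
$$r(N-r)=N-1+(r-1)(N-r-1)\ge(N-1)\Big(1+\frac{r-1}3\Big).$$
Moreover $Ne^{(16s-2\omega)/3}\le\frac\omega4e^{-\omega/3}\le\frac12$. Hence (10) is at most
$$Ne^{8s-4\omega}\sum_{r\ge1}\big(Ne^{(16s-2\omega)/3}\big)^{r-1}\le2Ne^{8s-4\omega}\le\frac{\mu+u}2\,e^{-4\omega}\le\epsilon.$$
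Therefore $M(\epsilon)\ge2s\sqrt N\gtrsim\psi_\mu(u)$, as required.

**The closed form.** Let $\nu=\min\{d,\omega\}$. If $\min\{u,\omega\}\le1$, both sides of (3) are of order $\min\{u,\omega\}$, by (9). If $1\le u\le\nu$, both are of order $\sqrt u$, as the choice $m=\lfloor u\rfloor$ shows.

In the remaining case $u>\nu\ge1$. Put $R=\min\{\sqrt dL,\sqrt{\omega L},\omega\}$, so that $\sqrt\nu\le R\le\sqrt\nu L\lesssim\sqrt u$. For $\nu<m\le d$ we have $\psi_m(u)\le\sqrt\nu$. For $m\le\nu$, the bound $\log(1+u/m)\le L+\log(\nu/m)$ gives $\psi_m(u)\le R+\sqrt\nu$. Finally, $m=\max\{1,\lfloor\min\{d,\omega/L\}\rfloor\}\le\nu$ gives $\psi_m(u)\gtrsim R$. □

#### B.2.1 An auxiliary lemma

**Lemma 4.** *Suppose that $\|v\|_0\le2d$, $\|v\|_1\le2\omega$ and $\sum_j\Gamma(v_j)\le U$, where $U\ge1$. Then $\|v\|_2\le5\Psi(U)$.*

*Proof.* For $v\ne0$, put $m_0=\|v\|_1^2/\|v\|_2^2\in[1,2d]$ and $s=\|v\|_2^2/\|v\|_1$. Then $\|v\|_2=s\sqrt{m_0}\le2\omega/\sqrt{m_0}$.

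The function $\Gamma(a)/a$ is convex on $(0,\infty)$. Jensen's inequality with weights $|v_j|/\|v\|_1$ gives $m_0\Gamma(s)\le U$.

If $m_0\le U$, the inequality $\Gamma(2\log(1+a))\ge a^2$ yields $s\le2\log(1+U/m_0)$, so $\|v\|_2\le2\psi_{m_0}(U)$. If $m_0>U$, then $\|v\|_2\le\min\{2\omega/\sqrt U,\sqrt{2U}\}\le3\psi_U(U)$.

In both cases $\|v\|_2\le3\psi_\mu(U)$ for some $\mu\in[1,2d]$. The integer $m=\lceil\mu/2\rceil\le d$ lies in $[\mu/2,\mu]$, so $\psi_\mu\le\sqrt2\,\psi_m$. □

## C Proofs of results in Section 3

In this appendix and the next, write
$$u=e^{4\omega}\epsilon,\qquad g=e^{2\omega}\sqrt\gamma,\qquad U=u+\max\{g,g^2\}.$$
Then $\kappa=\min\{1,g\}$ and $\epsilon+\gamma/\kappa=\eta^2U$.

Replacing each outlier by a fresh draw from $\mathbb P_{\theta^*}$ produces an i.i.d. clean sample, whose empirical law we call $\widetilde{\mathbb P}_n$. By a Chernoff bound, with probability at least $1-\delta/2$ there are at most $2n\epsilon+\log(2/\delta)$ outliers. On that event,
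$$d_{\rm TV}(\widehat{\mathbb P}_n,\widetilde{\mathbb P}_n)\le2(\epsilon+\gamma).\tag{11}$$
We use nothing else about the outliers. Theorems 3 and 4 therefore also hold when an adversary inspects a clean sample and replaces at most $\epsilon n$ points.

### C.1 Proof of Theorem 3

Apply Lemma 5 below with $\xi=1$, $h=\phi$, $\lambda=\kappa/6$ and features $(1,(x_ix_j)_{i<j})$. Together with (11), it gives $\Lambda(\theta^*)\lesssim\eta^2U$ with probability at least $1-\delta$. We work on this event.

**A basic inequality.** Put $\Delta=\widehat\theta-\theta^*$, $r=\|\Delta\|_F$ and $\ell=\log(\mathbb P_{\widehat\theta}/\mathbb P_{\theta^*})$. The constant term of $\ell$ has absolute value at most $\sum_{i<j}|\Delta_{ij}|\le pr$. Hence $\pm\ell/\rho\in\mathcal Q_k$ whenever $\rho\ge r/p^2$.

Use $\ell/\rho$ in $\Lambda(\theta^*)$ and $-\ell/\rho$ in $\Lambda(\widehat\theta)$, and add. The empirical terms cancel, so
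$$\sum_x|\mathbb P_{\widehat\theta}-\mathbb P_{\theta^*}|\,|\phi(\ell/\rho)|-\frac\kappa6\sum_x(\mathbb P_{\widehat\theta}+\mathbb P_{\theta^*})\,\phi(\ell/\rho)^2\le2\Lambda(\theta^*).$$
If $\rho\ge\kappa$, then $\kappa|\phi(\ell/\rho)|\le\min\{|\ell|,1\}$. By (7), the subtracted term is then at most half of the first. Thus
$$\sum_x|\mathbb P_{\widehat\theta}-\mathbb P_{\theta^*}|\,|\phi(\ell/\rho)|\lesssim\eta^2U\qquad\text{for all }\rho\ge\max\{\kappa,r/p^2\}.\tag{12}$$

**Bounding $r$.** If $r\le\kappa$, then $r\le g$. Three cases remain.

*Case $\kappa<r\le1$.* Take $\rho=r$. By (7) and Lemma 2(b), the left side of (12) is at least $\frac r3\mathbb P_{\theta^*}[\phi(\ell/r)^2]\gtrsim r\eta^2$. Hence $r\lesssim\min\{U,1\}$.

*Case $1<r\le p^2$.* Take $\rho=1$. Since $(\sqrt{\mathbb P'}-\sqrt{\mathbb P})^2=|\mathbb P'-\mathbb P|\tanh(|\ell|/4)$, we get $1-\operatorname{Aff}\lesssim\eta^2U\le\epsilon+\sqrt\gamma$. For small $c$ this forces $\operatorname{Aff}\ge1/2$, so $\log(1/\operatorname{Aff})\lesssim\eta^2U$. Lemma 3 gives $r^2\lesssim U$.

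*Case $r>p^2$.* Let $s=|\Delta_{ij}|$ be the largest absolute entry of $\Delta$, so that $s\ge r/p\ge\sqrt r$. One of the two models has a coupling of absolute value at least $s/2$ on this edge. Under that model, (5) gives $\Pr(i,j\in I)\ge\eta^2e^s$. With the other spins fixed, at least one of the four values of $(x_i,x_j)$ makes $|\ell|\ge s$. For $\rho=s$, the left side of (12) is therefore at least $\eta^2e^s/12$. Hence $r^2\le s^4\lesssim e^s\lesssim U$.

In the last two cases $r\le r^2$, so in all three $r\lesssim\min\{U,\sqrt U\}$. By subadditivity, this is at most $\min\{u,\sqrt u\}+g$. □

#### C.1.1 An auxiliary deviation bound

**Lemma 5.** *Let $\widetilde{\mathbb P}_n$ be the empirical law of $n$ independent draws from a law $\mathbb P$ on a finite set. Let $z$ and $\xi$ be fixed functions on that set, with values in $\{-1,1\}^D$ and $[-2,2]$ respectively. Let $q$ be a positive integer, $K\ge1$, $\lambda\in(0,1]$ and $h\in\{\phi,\phi^2\}$. With probability at least $1-\delta$, all $b$ with $\|b\|_0\le q$ and $\|b\|_1\le K$ satisfy*
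$$\big|(\widetilde{\mathbb P}_n-\mathbb P)[\xi h(\langle b,z\rangle)]\big|\le\lambda V(b)+C\,\frac{q\log(3DK)+\log(1/\delta)}{n\lambda},$$
*where $V(b)=\mathbb P[\xi^2\phi(\langle b,z\rangle)^2]$.*

*Proof.* We use two standard facts.

- *Symmetrization and contraction* [12, Lemma 6.3 and Theorem 4.12]. An expected supremum of absolute empirical deviations is at most twice the corresponding Rademacher average. Applying 2-Lipschitz maps that vanish at zero to the summands multiplies that average by at most four.
- *Talagrand's inequality* [3]. Let $W$ be the supremum of the absolute empirical deviations over a separable class of functions bounded by 2, with second moments at most $r^2$. Then $W\le2\mathbb EW+r\sqrt{2\zeta/n}+C\zeta/n$ with probability at least $1-e^{-\zeta}$.

We may assume that $q\le D$. Fix a support $S$ of size $q$ and a radius $r$, and consider the admissible $b$ supported on $S$ with $V(b)\le r^2$. Define a seminorm by $\|b\|_\xi^2=\mathbb P[\xi^2\langle b,z\rangle^2]$.

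Since $|\langle b,z\rangle|\le K|\phi(\langle b,z\rangle)|$, these vectors satisfy $\|b\|_\xi\le Kr$. By a volume argument, they can be split into at most $(3K)^q$ cells of $\|\cdot\|_\xi$-radius $r$, each centred at one of its members.

The centre of a cell has expected deviation at most $r/\sqrt n$. Its increments are 2-Lipschitz functions of $\xi\langle v,z\rangle$ that vanish at zero, where $v$ is supported on $S$ and $\|v\|_\xi\le r$. By Cauchy–Schwarz, this linear class has Rademacher average at most $r\sqrt{q/n}$. So for $\zeta\ge q$, with probability at least $1-e^{-\zeta}$, the deviation over the cell is at most $C(r\sqrt{\zeta/n}+\zeta/n)$.

Put $\zeta_0=q\log(3DK)+\log(1/\delta)$. Apply the last bound with $r_l=2^l\sqrt{\zeta_0/n}/\lambda$ and $\zeta=\zeta_0+l+1$, for all integers $l\ge0$, all supports and all cells. The total failure probability is at most $\delta\sum_le^{-l-1}\le\delta$.

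For a given $b$, let $l$ be minimal with $V(b)\le r_l^2$. The deviation at $b$ is at most $C2^l\sqrt{l+2}\,\zeta_0/(n\lambda)$. This suffices if $l=0$. If $l\ge1$, then $\lambda V(b)>4^{l-1}\zeta_0/(n\lambda)$. The claim follows because $C2^l\sqrt{l+2}-4^{l-1}$ is bounded above. □

## D Proofs of results in Section 4

### D.1 Proof of Theorem 4

**Reduction.** Let $c_0>0$ be a small universal constant. The error never exceeds $2\omega$, so the theorem is immediate if $g\ge c_0\max\{1,\omega\}$. It is also immediate if $\epsilon\ge c_0\eta$, since then $\Psi(u)\ge\psi_1(c_0e^{2\omega})\ge c_0\omega$. We may therefore assume that
$$\epsilon\le c_0\eta,\qquad\gamma\le\gamma^{3/4}\le c_0^{3/2}\max\{1,\omega\}^{3/2}e^{-3\omega}\le c_0\eta.\tag{13}$$

Fix $i$, and write $\mathbb P=\mathbb P_{\theta^*}$ and $w^*=\theta^*(i)$. Besides (11), we use three events for each node, each with failure probability at most $\delta/(6p)$. The resulting $\log p$ terms are absorbed in $\gamma$.

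**Bounding $\Lambda_i(w^*)$.** Let $\xi=y-\tanh\langle w^*,z\rangle$ and $\sigma^2=\operatorname{sech}^2\langle w^*,z\rangle$. Then $\mathbb E[\xi\mid z]=0$ and $\mathbb E[\xi^2\mid z]=\sigma^2$. Put $V(b)=\mathbb P[\sigma^2\phi(\langle b,z\rangle)^2]$.

Apply Lemma 5 with multiplier $\xi$, $h=\phi$ and $\lambda=\kappa/24$. Apply it again with multiplier $\sigma^2\le1$, $h=\phi^2$ and $\lambda=1/2$. Uniformly over the vectors $b$ in the definition of $\Lambda_i$,
$$\widetilde{\mathbb P}_n[\xi\phi(\langle b,z\rangle)]\le\frac\kappa{24}V(b)+\frac{C\gamma}\kappa,\qquad\widetilde{\mathbb P}_n[\sigma^2\phi(\langle b,z\rangle)^2]\ge\frac{V(b)}2-C\gamma.$$
The terms in $V(b)$ cancel in the criterion. Its integrand is bounded by 3, so (11) gives $\Lambda_i(w^*)\lesssim\epsilon+\gamma/\kappa=\eta^2U$.

**A basic inequality.** For $|a|,|a'|\le\omega$, we have $|\tanh a-\tanh a'|=\sinh|a-a'|/(\cosh a\cosh a')$. Using $\cosh a'\le e^{|a-a'|}\cosh a$ and the symmetric bound, we obtain
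$$|\tanh a-\tanh a'|\ge\tfrac16(\operatorname{sech}^2a+\operatorname{sech}^2a')\min\{|a-a'|,1\}.\tag{14}$$
Using $\cosh a\cosh a'\le e^{2\omega}$ instead, we obtain
$$|\tanh a-\tanh a'|\ge\eta\sinh|a-a'|.\tag{15}$$

Let $\Delta=\widehat\theta(i)-w^*$, $r=\|\Delta\|_2$ and $\rho\ge\max\{\kappa,r/p\}$. The vectors $\pm\Delta/\rho$ are admissible in $\Lambda_i$. Use $\Delta/\rho$ at $w^*$ and $-\Delta/\rho$ at $\widehat\theta(i)$, and add.

The terms in $y$ cancel, and the unpenalized part becomes
$$\widehat{\mathbb P}_n\Big[\big|\tanh\langle\widehat\theta(i),z\rangle-\tanh\langle w^*,z\rangle\big|\,\big|\phi(\langle\Delta,z\rangle/\rho)\big|\Big].$$
By (14) and $\kappa|\phi(a/\rho)|\le\min\{|a|,1\}$, the two penalties sum to at most half of this quantity. It is therefore at most $4\Lambda_i(w^*)$. Now (15) gives
$$\widehat{\mathbb P}_n\Big[\sinh|\langle\Delta,z\rangle|\ \big|\phi(\langle\Delta,z\rangle/\rho)\big|\Big]\lesssim\eta U\qquad\text{for all }\rho\ge\max\{\kappa,r/p\}.\tag{16}$$

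**Transferring anti-concentration to the sample.** Consider a class of sets with growth function $\Pi$. The relative deviation inequality [2, Theorem 5.1] implies that, with probability at least $1-\delta'$, every set $A$ in the class satisfies
$$\widetilde{\mathbb P}_n(A)\ge\tfrac12\mathbb P(A)-\frac{2\log(4\Pi(2n)/\delta')}n.$$
Take the sets $\{|\langle b,z\rangle|\ge s\}$ with $\|b\|_0\le2d$. Each is a union of two affine halfspaces in at most $2d$ coordinates. Sauer's lemma gives $\log\Pi(2n)\lesssim d\log p+d\log(en/d)$. Since $d/n\le\gamma$, the remainder is $O(\gamma^{3/4})$.

By (11) and (13), all these sets satisfy $\widehat{\mathbb P}_n(A)\ge\frac12\mathbb P(A)-Cc_0\eta$. The same bound holds for $\phi(\langle b,z\rangle)^2=\int_0^1\mathbb I\{|\langle b,z\rangle|\ge\sqrt v\}\,dv$. For small enough $c_0$, every such indicator or clipped square $h$ therefore satisfies
$$\mathbb Ph\ge\eta/288\quad\Longrightarrow\quad\widehat{\mathbb P}_nh\ge\tfrac14\mathbb Ph.\tag{17}$$

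**Bounding $r$ when $r\le1$.** If $r\le\kappa$, then $r\le g$. Otherwise take $\rho=r$ in (16). The integrand is at least $r\,\phi(\langle\Delta,z\rangle/r)^2$. Lemma 2(b) with $t=1$ and (17) give $r\lesssim U$. Since also $r\le\min\{1,2\omega\}$, (9) yields $r\lesssim\Psi(U)$.

**Bounding $r$ when $r>1$.** Let $s_0=\max\{1,r/p\}$ and $N_s=\#\{j:|\Delta_j|\ge s\}$. For $s\ge s_0$ with $N_s\ge1$, take $\rho=s$ in (16). Lemma 2(c) and (17) give $N_s\sinh s\lesssim U$. Consequently,
$$\sum_{j:\,|\Delta_j|\ge s_0}\Gamma(\Delta_j/2)\le\sum_{l\ge0}N_{s_0+l}\,e^{(s_0+l+1)/2}\lesssim U.$$

If $r\le p$, then $s_0=1$ and we may take $\rho=1$ in (16). Since $\sum_j\min\{\Delta_j^2,1\}\ge1$, Lemma 2(c) and (17) give $\sum_j\min\{\Delta_j^2,1\}\lesssim U$. In this case set $v=\Delta/2$.

If $r>p$, set $v_j=\frac12\Delta_j\mathbb I\{|\Delta_j|\ge s_0\}$. The discarded coordinates of $\Delta$ have squared norm at most $r^2/p\le r^2/4$.

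In both cases $\|v\|_2\ge r/3$ and $1/18\le\sum_j\Gamma(v_j)\le CU$. Lemma 4, applied with $18CU\ge1$ in place of $U$, gives $r\lesssim\Psi(U)$.

Finally, subadditivity and (9) give $\Psi(U)\le\Psi(u)+g$. This completes the proof. □

### D.2 Proof of Theorem 5

It suffices to prove each of the two terms separately.

**The contamination term.** This is the two-point argument of [5]. For $\epsilon>0$, Theorem 1 supplies a pair with $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\epsilon$ and $\|\theta-\theta'\|_{2,\infty}\gtrsim\Psi(e^{4\omega}\epsilon)$.

The measure $(1-\epsilon)\max\{\mathbb P_\theta,\mathbb P_{\theta'}\}$ has mass at most $1-\epsilon^2$, so some probability law dominates it. That law has the form (2) for both models. For at least one of them, any estimator errs by at least half their distance with probability at least $1/2$.

**The sampling term.** Take $Q=\mathbb P_{\theta^*}$. Put $m=\lfloor(d-1)/2\rfloor$, $N=\lfloor p/2\rfloor-1$ and $s=c_1e^{2\omega}\sqrt{\log(p)/n}$, where $c_1\le1$ is a small constant. The assumption on $n$ gives $ms\le\min\{1,\omega\}$.

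Take tied pairs as in (8), indexed by $0,\dots,N$, with $a=\omega-ms/2$. For each $m$-element set $S\subseteq[N]$, define
$$\mathbb P_S=\frac{\mathbb P_0\exp\big(sG_0\sum_{l\in S}G_l\big)}{Z(s)},\qquad Z(s)=1-\pi+\pi\big(1+\pi(\cosh s-1)\big)^m\ge1.$$
These are Ising models of width $\omega$ and degree $2m+1\le d$. Since $ms^2\le1$,
$$\mathrm{KL}(\mathbb P_S\|\mathbb P_0)=\frac{sZ'(s)}{Z(s)}-\log Z(s)\le sZ'(s)\lesssim ms^2\eta^2=\frac{c_1^2m\log p}n.$$

For $N\ge4m$, the sparse Varshamov–Gilbert bound [15, Lemma 4.10] provides a family $\mathcal S$ of $m$-element sets with pairwise symmetric differences of size at least $m/2$ and $\log|\mathcal S|\gtrsim m\log(N/m)$. Under our assumptions, $\log|\mathcal S|\gtrsim m\log p$.

For distinct $S,S'\in\mathcal S$, the rows at the node $x_0$ differ in Euclidean norm by $\frac s4\sqrt{2|S\triangle S'|}\ge s\sqrt m/4$. By Fano's inequality, every procedure for identifying $S$ has worst-case error probability at least
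$$1-\frac{n\max_S\mathrm{KL}(\mathbb P_S\|\mathbb P_0)+\log2}{\log|\mathcal S|}\ge\frac12,$$
provided that $c_1$ is small and $p$ is large. Thus every estimator has, for some $S$, row error at least $s\sqrt m/8\gtrsim e^{2\omega}\sqrt{d\log(p)/n}$ with probability at least $1/2$. □
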